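# On Piecewise Affine Terminal Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal embedding of $X\subseteq\mathbb R^d$ that reduces the dimension cannot be linear. We ask whether it can be piecewise affine, and how long a formula it then needs. We prove that every $n$-point set has a terminal embedding with distortion $\varepsilon$ into $\mathcal O(\varepsilon^{-2}\log n)$ dimensions that is a ReLU network with a *single* hidden layer. For fixed $\varepsilon$ its width is linear in $d$ and polynomial in $n$, whatever the aspect ratio of $X$. With more layers, $\mathcal O(nd)$ parameters suffice for fixed $\varepsilon$ and $d\ge\operatorname{polylog} n$, and this is optimal for almost every $X$. In contrast, the number of convex pieces must be exponential in $d$. Finite unions of low-dimensional affine subspaces also have piecewise affine terminal embeddings, and every set that has one in low dimension lies in such a union.

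## 1 Introduction

Fix a set $X\subseteq\mathbb R^d$ and a tolerance $\varepsilon\in(0,1)$. Following Elkin, Filtser and Neiman [9], call $f:\mathbb R^d\to\mathbb R^m$ a *terminal embedding of $X$ with distortion $\varepsilon$* if

$$(1-\varepsilon)\|u-x\|\le\|f(u)-f(x)\|\le(1+\varepsilon)\|u-x\|\qquad\forall\,x\in X\quad\forall\,u\in\mathbb R^d.\tag{1.1}$$

The Johnson–Lindenstrauss lemma [11] gives (1.1) for $u\in X$ with a linear map and $m=\mathcal O(\varepsilon^{-2}\log|X|)$. Narayanan and Nelson [17], improving on [15], reached the same dimension for all $u$. Chiclana, Iwen and Roach [7] obtained $m=\mathcal O(\varepsilon^{-2}w(S_X)^2)$ for arbitrary sets. Here $S_X$ is the set of unit secants $(x-x')/\|x-x'\|$ of $X$, and $w(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle$ is the Gaussian width. For $n$ points, $w(S_X)^2\le4\log n$.

These maps are defined by finding a nearest neighbor of $u$ and then solving a convex program. Brugiapaglia, Chiclana, Hoheisel and Iwen [5] showed that the solutions can be chosen locally Hölder, almost everywhere for finite sets and near $X$ for sets of positive reach. One of their motivations was to replace the pointwise definition by a finite description, such as a piecewise linear interpolant. This raises a question that, to our knowledge, has not been considered: *can a piecewise affine map itself satisfy (1.1), and how complicated must it be?*

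### 1.1 Motivation for piecewise affine embeddings

- **The least possible nonlinearity.** A linear map with a kernel violates (1.1). The next candidate is an affine map, followed by a coordinatewise nonlinearity, followed by a linear map.
- **Approximation theorems do not apply.** Condition (1.1) tolerates an error of order $\varepsilon\operatorname{dist}(u,X)$. This vanishes on $X$, and the domain is unbounded, so uniform approximation on compact sets is not enough.
- **Two measures of complexity.** An interpolation scheme pays for each affine piece, while a network pays for each parameter. The two costs turn out to be exponentially far apart.

### 1.2 Contributions

A continuous map on $\mathbb R^d$ is *piecewise affine* if it is affine on each of finitely many closed convex polyhedra, the *pieces*, that cover $\mathbb R^d$. Write $\sigma(t)=\max\{t,0\}$. A *network* is a finite directed acyclic graph in which each non-input node applies an affine function to its predecessors, optionally followed by $\sigma$. Its *size* is the number of weights and biases, and its *depth* is the length of its longest path. Networks compute piecewise affine maps. The letters $C,c$ denote positive absolute constants.

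Our first result says that one layer of nonlinearity is enough.

**Theorem 1.1 (Shallow case).** *Let $X\subseteq\mathbb R^d$ have $n\ge2$ points and let $\varepsilon\in(0,1)$. There are $m=\mathcal O(\varepsilon^{-2}w(S_X)^2)$ and a terminal embedding $f:\mathbb R^d\to\mathbb R^{m+1}$ of $X$ with distortion $\varepsilon$ of the form*

$$f(u)=\sum_{j=1}^N c_j\,\sigma(\langle a_j,u\rangle+b_j),\qquad a_j\in\mathbb R^d,\ b_j\in\mathbb R,\ c_j\in\mathbb R^{m+1},\tag{1.2}$$

*where $N\le d\,(n/\varepsilon)^{C\varepsilon^{-4}\log(2/\varepsilon)}$.*

With more layers, the size drops to about the cost of writing down $X$.

**Theorem 1.2 (Deep case).** *For $X$ and $\varepsilon$ as above, there are $m=\mathcal O(\varepsilon^{-2}w(S_X)^2)$ and a terminal embedding $f:\mathbb R^d\to\mathbb R^{m+1}$ of $X$ with distortion $\varepsilon$ that is computed by a network of depth $(\varepsilon^{-1}\log 2nd)^{\mathcal O(1)}$ and size*

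$$\mathcal O\big(nd\log(2/\varepsilon)\big)+n\,(\varepsilon^{-1}\log 2n)^{\mathcal O(1)}.$$

The same construction covers some infinite sets, including the sparse vectors.

**Corollary 1.3.** *A union of $n$ affine subspaces of dimension at most $k$ has a piecewise affine terminal embedding with distortion $\varepsilon$ into $\mathcal O(\varepsilon^{-2}(k+\log 2n))$ dimensions.*

The next theorem shows how far these statements can be improved.

**Theorem 1.4 (Lower bounds).** *Let $1\le m<d$, and let $f:\mathbb R^d\to\mathbb R^m$ be a piecewise affine terminal embedding of a nonempty set $X$ with distortion $\varepsilon$.*

*(a) The set $X$ lies in a finite union of affine subspaces of dimension at most $m-1$.*

*(b) Every point of $X$ belongs to at least $\big(\frac{m}{ed}\big)^{m/2}\big(\frac{1+\varepsilon}{2\sqrt\varepsilon}\big)^{d-m}$ pieces.*

*(c) If $X=\{x_1,\dots,x_n\}$ and $(x_1,\dots,x_n)$ is outside a fixed null subset of $\mathbb R^{nd}$, then every network computing $f$ has size at least $n(d-m+1)$.*

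*(d) If $f$ has the form (1.2) and $X$ has $n$ points, no $d+1$ of them on a hyperplane, then $N\ge(d-m+1)\max\{1,n/d\}$.*

*(e) If $f$ has the form (1.2) and $X$ contains the segments $[-e_i,e_i]$ of all $d$ coordinate axes, then $m\ge(1-4\varepsilon^2)d$, however large $N$ is.*

**Remark 1.5.** Fix $\varepsilon$ and let $d\ge(\varepsilon^{-1}\log2n)^C$. By Theorem 1.2 and (c), the smallest network that terminally embeds a generic $n$-point set into at most $d/2$ dimensions has size $\Theta(nd)$. By (d), linear growth in $d$ and polynomial growth in $n$ are needed in Theorem 1.1. We do not know whether its exponent has to depend on $\varepsilon$. By (e), its finiteness assumption cannot be dropped, although deep networks embed the coordinate axes into $\mathcal O(\varepsilon^{-2}\log d)$ dimensions.

**Remark 1.6.** An arc of the moment curve has positive reach and meets each hyperplane in finitely many points. By (a), no piecewise affine map into fewer than $d$ dimensions is a terminal embedding of it. An additive error removes this obstruction. Applying either main theorem to an $\eta$-net of a compact set $X$, the triangle inequality gives (1.1) up to an additive $4\eta$, in dimension $\mathcal O(\varepsilon^{-2}w(S_X)^2)$.

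### 1.3 Previous work

We use one fact about terminal embeddings. It is [7, Theorem 1.1 and Remark 1.2] written with squared distances, and it extends [17].

**Lemma 1.7.** *Let $X\subseteq\mathbb R^d$ have at least two points and let $\varepsilon\in(0,1)$. There are $m=\mathcal O(\varepsilon^{-2}w(S_X)^2)$ and a linear map $\Pi:\mathbb R^d\to\mathbb R^m$ such that for each $u\in\mathbb R^d$ some $z\in\mathbb R^m\times[0,\infty)$ satisfies*

$$\big|\|z-(\Pi x,0)\|^2-\|u-x\|^2\big|\le\varepsilon\|u-x\|^2\qquad\forall\,x\in X.$$

Taking $u\in X$ forces $z=(\Pi u,0)$, so

$$\big|\|\Pi x-\Pi x'\|^2-\|x-x'\|^2\big|\le\varepsilon\|x-x'\|^2\qquad\forall\,x,x'\in X.\tag{1.3}$$

Besides [5], the closest work is that of Cherapanamjeri and Nelson [6]. They evaluate terminal embeddings in sublinear time with a randomized data structure, which does not provide a continuous formula. For a single point, the analogues of Theorems 1.1 and 1.2 are classical approximations of the Euclidean norm: almost Euclidean sections of $\ell_1$ [10], and the construction of Ben-Tal and Nemirovski [4].

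Several ideas below are borrowed.

- Obtaining square-root stability from a strictly feasible point and strong convexity is the method of [5, Section 4].
- Tabulating an answer on a random projection, at cost $n^{\operatorname{poly}(1/\varepsilon)}$, comes from nearest neighbor search [12].
- Passing from Fourier integrals to shallow networks by sampling is due to Barron [3]; see [21] for uniform bounds and [18] for unbounded domains. Shallow networks of polynomial width at fixed accuracy were obtained for radial functions in [19].
- The iteration in Section 4 is a continuous version of the relaxation method [16].
- Part (e) of Theorem 1.4 is in the spirit of the obstruction to shallow sparse recovery in [2].

### 1.4 Roadmap

Section 2 shows how to recover an image of $u$ stably from approximate distances to $X$. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.4. In Sections 2–4 we assume $\varepsilon\le1/100$ and obtain distortion $C\varepsilon$. Dividing $\varepsilon$ by a constant then gives the stated results.

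## 2 Recovering an image from approximate distances

Let $X=\{x_1,\dots,x_n\}$, take $\Pi$ from Lemma 1.7, and put $p_i=\Pi x_i$, $z_i=(p_i,0)$ and $\delta=\varepsilon^2$. For $\rho\in[0,\infty)^n$ and $\gamma>0$, consider the compact set

$$R_\gamma(\rho)=\big\{z=(p,t)\in\mathbb R^m\times[0,\infty):\ \big|\|z-z_i\|^2-\rho_i^2\big|\le\gamma\rho_i^2\ \ \forall\, i\big\}.$$

We call $t$ the *height* of $z$. These sets need not be convex, but there is a substitute for convex combinations. Given $z=(p,t)$, $z'=(p',t')$ and $\lambda\in[0,1]$, let

$$z^\lambda=\Big((1-\lambda)p+\lambda p',\ \sqrt{(1-\lambda)t^2+\lambda t'^2+\lambda(1-\lambda)\|p-p'\|^2}\Big).\tag{2.1}$$

Expanding the squares gives $\|z^\lambda-z_i\|^2=(1-\lambda)\|z-z_i\|^2+\lambda\|z'-z_i\|^2$. Taking $\lambda=\frac12$ shows that a nonempty $R_\gamma(\rho)$ has a unique highest point.

Fix $u\notin X$, and write $\rho_i(u)=\|u-x_i\|$ and $r=\min_i\rho_i(u)$. For $\gamma\ge\varepsilon$ the set $R_\gamma(\rho(u))$ is nonempty. Let $h(\gamma)$ be the largest squared height in it. Then $0\le h(\gamma)\le(1+\gamma)r^2$, and $h$ is concave by (2.1). Put $\gamma_\pm=2\varepsilon\pm2\delta$, and call $z=(p,t)$ *admissible for $u$* if

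$$z\in R_{\gamma_+}(\rho(u))\qquad\text{and}\qquad t^2\ge h(\gamma_+)-16\varepsilon r^2.$$

**Lemma 2.1.**

*(i) Any two admissible points satisfy $\|z-z'\|^2\le80\varepsilon r^2$.*

*(ii) If $|\rho_i^2-\rho_i(u)^2|\le\delta\rho_i(u)^2$ for all $i$, then $R_{2\varepsilon}(\rho)$ is nonempty and its highest point is admissible.*

*(iii) Let $x_o\in X$, and suppose that each $i$ satisfies $\|x_i-x_o\|\le4\delta\rho_o(u)$ or $\rho_o(u)\le4\delta\|x_i-x_o\|$. If $t\ge0$ and $|t^2-\rho_o(u)^2|\le\delta\rho_o(u)^2$, then $(p_o,t)$ is admissible.*

*Proof.* (i) The squared height of $z^{1/2}$ is at most $h(\gamma_+)$, so $\|p-p'\|^2\le64\varepsilon r^2$. Also $(t-t')^2\le|t^2-t'^2|\le16\varepsilon r^2$.

(ii) The triangle inequality gives $R_{\gamma_-}(\rho(u))\subseteq R_{2\varepsilon}(\rho)\subseteq R_{\gamma_+}(\rho(u))$. The highest point of the middle set thus has squared height at least $h(\gamma_-)$. By concavity,

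$$h(\gamma_+)-h(\gamma_-)\le4\delta\,\frac{h(\gamma_-)-h(\varepsilon)}{\varepsilon-2\delta}\le4\delta\,\frac{2r^2}{\varepsilon/2}=16\varepsilon r^2.$$

(iii) Let $A_i=\rho_o(u)^2+\|x_i-x_o\|^2$. The hypothesis gives $|\rho_i(u)^2-A_i|\le2\rho_o(u)\|x_i-x_o\|\le8\delta A_i$. By (1.3), $\|(p_o,t)-z_i\|^2$ is within $\varepsilon A_i$ of $A_i$. Since $(\varepsilon+8\delta)/(1-8\delta)\le2\varepsilon$, the point lies in $R_{\gamma_+}(\rho(u))$. Finally, $t^2\ge(1-\delta)r^2\ge h(\gamma_+)-16\varepsilon r^2$. ∎

An average of valid images is in general too close to the points $z_i$. The loss in squared distance is exactly the variance, so the concentration in (i) is sufficient.

**Lemma 2.2.** *Let $x_*$ be a point of $X$ nearest to $u$, and let $z_*=(\Pi x_*,0)$. Suppose that a random vector $Z$ is admissible for $u$ outside an event $E$, and that $\mathbb E[(r^2+\|Z-z_*\|^2)\mathbf 1_E]\le K\varepsilon r^2$ with $K\ge1$. Then*

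$$\big|\|\mathbb EZ-z_i\|^2-\rho_i(u)^2\big|\le CK\varepsilon\rho_i(u)^2\qquad\forall\,i.$$

*Proof.* We have $\mathbb P(E)\le K\varepsilon$ and $\|z_*-z_i\|\le4\rho_i(u)$. Splitting according to $E$ gives $|\mathbb E\|Z-z_i\|^2-\rho_i(u)^2|\le CK\varepsilon\rho_i(u)^2$. Fix an admissible $z'$. Since $\|z'-z_*\|\le2r$, Lemma 2.1(i) gives

$$\mathbb E\|Z-\mathbb EZ\|^2\le\mathbb E\|Z-z'\|^2\le CK\varepsilon r^2.$$

Now use $\|\mathbb EZ-z_i\|^2=\mathbb E\|Z-z_i\|^2-\mathbb E\|Z-\mathbb EZ\|^2$. ∎

## 3 Shallow case (proof of Theorem 1.1)

We first build a terminal embedding that is an average of functions of few linear measurements of $u$. We then approximate each of these functions by an integral of ReLU units, and finally sample the integral. Both approximations are in the Lipschitz seminorm, because adding a $\theta$-Lipschitz map changes the distortion by at most $\theta$.

### 3.1 An average of functions of few variables

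Let $T=\lceil C\delta^{-2}\log(n/\varepsilon)\rceil$, and consider a $T\times d$ matrix $\Gamma$ with independent uniform entries $\pm T^{-1/2}$. By [1], for each fixed $v$ the inequality

$$\big|\|\Gamma v\|^2-\|v\|^2\big|\le\tfrac{\delta}{10}\|v\|^2\tag{3.1}$$

fails with probability at most $2e^{-c\delta^2T}\le\varepsilon^2/n^2$. From now on, condition $\Gamma$ on (3.1) holding for all $v=x_i-x_j$. This event has probability at least $\frac12$, so

$$\mathbb E\|\Gamma v\|^2\le2\|v\|^2,\qquad\mathbb E\|\Gamma v\|^4\le6\|v\|^4.\tag{3.2}$$

For each $u$, the event $E_u$ that (3.1) fails for some $v=u-x_i$ has probability at most $\varepsilon^2$.

Fix one of the finitely many values of $\Gamma$. Write $y_i=\Gamma x_i$ and $Y=\{y_1,\dots,y_n\}$. For $y\in\mathbb R^T$, let $d_Y(y)=\operatorname{dist}(y,Y)$, and let $i(y)$ be the least index attaining this distance. Define $H(y)$ as the highest point of $R_{2\varepsilon}\big((\|y-y_i\|)_i\big)$ if this set is nonempty, and as $z_{i(y)}$ otherwise. The maximal height is upper semicontinuous, so $H$ has a Borel graph and is Borel. Since $\|z_i-z_j\|\le2\|y_i-y_j\|$, in both cases

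$$\|H(y)-z_i\|\le4\|y-y_i\|\qquad\forall\,i.\tag{3.3}$$

We will smooth $H$ at a scale proportional to $d_Y$. Let $\eta=\delta/40$, let $\beta$ be the probability density on $\mathbb R^T$ proportional to $\sigma(1-\|y\|/\eta)$, and put

$$\kappa_k(y)=2^{-kT}(\beta*\beta)(2^{-k}y),\qquad\chi_k=\mathbf 1_{\{d_Y<3\cdot2^{k-1}\}}*\kappa_k\qquad(k\in\mathbb Z).$$

The density $\kappa_k$ is supported in the ball of radius $\delta2^k/20$. Hence $\chi_k=1$ where $d_Y\le2^k$, and $\chi_k=0$ where $d_Y\ge2^{k+1}$. The functions $\varphi_k=\chi_k-\chi_{k-1}$ are nonnegative and sum to $1$ off $Y$. Moreover, $\varphi_k$ vanishes unless $2^{k-1}<d_Y<2^{k+1}$.

To avoid any dependence on the aspect ratio, we smooth at only a few scales. Call $k$ *active* if some $\|x_i-x_j\|$ lies in $[\delta2^k,2^k/\delta]$. There are at most $Cn^2\log(1/\delta)$ active scales. For inactive $k$, the relation $\|x_i-x_j\|<\delta2^k$ is an equivalence relation. We call its classes *clusters* and represent each by its point of least index. Define

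$$H_k(y)=\begin{cases}(H*\kappa_k)(y)&\text{if $k$ is active},\\ \big(p_o,\|y-y_o\|\big)&\text{if $k$ is inactive and $x_o$ represents the cluster of }x_{i(y)}.\end{cases}$$

Consecutive inactive scales have the same clusters, and hence the same $H_k$. For all large $k$ we have $H_k=H_\infty:=(p_1,\|\cdot-y_1\|)$. Therefore

$$G_\Gamma=H_\infty+\sum_{k\in\mathbb Z}\chi_k\,(H_k-H_{k+1})\tag{3.4}$$

has at most $Cn^2\log(1/\delta)$ nonzero terms. Summation by parts gives $G_\Gamma=\sum_k\varphi_kH_k$ off $Y$. At $y_i$ the sum telescopes, and $G_\Gamma(y_i)=z_i$ because the clusters at small scales are singletons.

**Lemma 3.1.** *The map $F(u)=\mathbb E\,G_\Gamma(\Gamma u)$ is a terminal embedding of $X$ with distortion $C\varepsilon$.*

*Proof.* We have $F(x_i)=z_i$, so (1.3) settles the case $u\in X$. For $u\notin X$, generate a random vector $Z$ as follows. Draw $\Gamma$ and put $y=\Gamma u$. If $y=y_j$ for some $j$, let $Z=z_j$. Otherwise draw $k$ with probability $\varphi_k(y)$. If $k$ is inactive, let $Z=H_k(y)$. If $k$ is active, let $Z=H(y+\xi)$, where $\xi$ has density $\kappa_k$. Then $\mathbb EZ=F(u)$.

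In the active case, $\|\xi\|\le\delta\,d_Y(y)/10$. Outside $E_u$, each $\|y+\xi-y_i\|^2$ is then within $\delta\rho_i(u)^2$ of $\rho_i(u)^2$, so $Z$ is admissible by Lemma 2.1(ii).

In the inactive case, $d_Y(y)\le\|y-y_o\|\le d_Y(y)+2\delta2^k$. Outside $E_u$ this gives $2^{k-2}\le\rho_o(u)\le2^{k+2}$. Each $\|x_i-x_o\|$ is less than $\delta2^k$ or greater than $2^k/\delta$, so $Z$ is admissible by Lemma 2.1(iii).

On the whole probability space, the same bounds on $\|\xi\|$ and $\|y-y_o\|$, together with (3.3) and $\|z_i-z_j\|\le2\|y_i-y_j\|$, give $\|Z-z_*\|\le C\|\Gamma(u-x_*)\|$. By (3.2) and Cauchy–Schwarz,

$$\mathbb E\big[(r^2+\|Z-z_*\|^2)\mathbf 1_{E_u}\big]\le C\varepsilon r^2.$$

Lemma 2.2 completes the proof. ∎

### 3.2 Functions of small variation

Say that $g:\mathbb R^T\to\mathbb R$ has *variation at most $V$* if there is a signed measure $\mu$ on $S^{T-1}\times\mathbb R$, of total variation at most $V$, such that

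$$g(y)-g(y')=\int\big(\sigma(\langle e,y\rangle+b)-\sigma(\langle e,y'\rangle+b)\big)\,d\mu(e,b)\qquad\forall\,y,y'.$$

Like the Lipschitz seminorm, variation is subadditive, and it is invariant under translations and the rescalings $g\mapsto sg(\cdot/s)$. For example, if $\zeta\in\mathbb R^T$ and $\zeta'\in\mathbb R$ are independent standard Gaussians, then

$$q_\lambda(y):=\sqrt{\|y\|^2+\lambda^2}=\sqrt{2\pi}\;\mathbb E\,\sigma(\langle\zeta,y\rangle+\lambda\zeta').\tag{3.5}$$

Thus $q_\lambda$ has variation at most $\sqrt{2\pi T}$ for every $\lambda\ge0$.

For $g(y)=\int e^{i\langle\omega,y\rangle}d\nu(\omega)$, put $\|g\|_*=\int(1+\|\omega\|)^2\,d|\nu|(\omega)$. This norm bounds the gradient and the Hessian of $g$. It satisfies $\|g_1g_2\|_*\le\|g_1\|_*\|g_2\|_*$ and $\|g_1*g_2\|_*\le\|g_1\|_{L^1}\|g_2\|_*$.

**Lemma 3.2.** *Let $g$ be real and vanish outside a ball of radius $R\ge1$, with $\|g\|_*<\infty$. For $s\in(0,\frac12]$ there is $\tilde g$ of variation at most $C\|g\|_*/s$ with $\operatorname{Lip}(g-\tilde g)\le3sR\|g\|_*$.*

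*Proof.* Center the ball at $0$. Let $\tau=1+s\tau_0$, where $\tau_0$ has a fixed smooth density supported in $[-1,1]$, and set $\tilde g(y)=\mathbb E\,g(\tau y)$. Both functions vanish for $\|y\|>2R$. Elsewhere,

$$\|\nabla\tilde g(y)-\nabla g(y)\|\le s\|g\|_*+s\|y\|\,\|g\|_*\le3sR\|g\|_*.$$

Next, $\tilde g(y)=\int\psi(\langle\omega,y\rangle)\,d\nu(\omega)$, where $\psi(t)=e^{it}\,\mathbb Ee^{ist\tau_0}$. This is a Schwartz function with $\int|\psi''|\le C/s$. Substitute $\psi(t)=\int\sigma(t-b)\psi''(b)\,db$, normalize $\omega$, and take real parts. The resulting measure has total variation at most $(C/s)\int\|\omega\|\,d|\nu|$. ∎

**Lemma 3.3.** *There is $M=(C/\delta)^T$ with the following property. For every $\Gamma$ and $\theta\in(0,1)$, each coordinate of $G_\Gamma$ is the sum of a $\theta$-Lipschitz function and a function of variation at most $(M/\theta)^C$.*

*Proof.* The term $H_\infty$ in (3.4) is covered by (3.5). Consider any other nonzero term. After rescaling we may assume that it is $\chi_0(H_0-H_1)$.

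Let $\omega_T$ be the volume of the unit ball of $\mathbb R^T$. The maximum of $\beta$ is $(T+1)/(\omega_T\eta^T)$, so Plancherel's theorem gives

$$\|\kappa_0\|_*\le2\big(\|\beta\|_{L^2}^2+\|\nabla\beta\|_{L^2}^2\big)\le4(T+1)^2\eta^{-T-2}/\omega_T.$$

The same bound holds for $\kappa_1$. Call a function *basic* if it equals $g*\kappa_j$ with $j\in\{0,1\}$ and $\|g\|_{L^1}\le Cn^28^T\omega_T$. Since $n\le e^T$, we can choose $M=(C/\delta)^T$ so that all basic functions have $\|\cdot\|_*\le M$.

The set $\{d_Y<8\}$ has at most $n$ components. Each component $U$ has diameter at most $16n$ and volume at most $n8^T\omega_T$. The function $\chi=\chi_0\mathbf 1_U$ equals $\mathbf 1_{U\cap\{d_Y<3/2\}}*\kappa_0$, so it is basic. Fix $y_l\in Y\cap U$. It suffices to treat $\chi\,(H_j-z_l)$ for $j=0,1$.

- If $j$ is active, then $H_j-z_l=\big((H-z_l)\mathbf 1_U\big)*\kappa_j$ on the support of $\chi$. The coordinates of this convolution are basic by (3.3).
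- If $j$ is inactive, then $Y\cap U$ is the image of a single cluster. On $U$ we have $H_j-z_l=(z_o-z_l)+(0,\|y-y_o\|)$, with $\|z_o-z_l\|\le1$. Moreover, $\chi$ equals $1$ on $B(y_o,1)$ and vanishes outside $B(y_o,3)$.

Apart from $\chi\,\|\cdot-y_o\|$, every resulting function has $\|\cdot\|_*\le M^2$ and vanishes outside a ball of radius $16n$. For any $\theta'\in(0,1)$, Lemma 3.2 approximates it with Lipschitz error $\theta'$ and variation $(M/\theta')^C$.

For the remaining function, translate $y_o$ to $0$. For $\lambda\in(0,1)$, write

$$\chi q_0=\chi q_\lambda+(q_0-q_\lambda)+(1-\chi)(q_\lambda-q_0).$$

The second summand has variation at most $2\sqrt{2\pi T}$. Outside the unit ball, $q_\lambda-q_0$ and its gradient are bounded by $\lambda^2$, so the third summand is $(1+M)\lambda^2$-Lipschitz.

Write the first summand as $\chi\cdot q_\lambda^2\cdot q_\lambda^{-1}$. On $B(0,3)$, the function $q_\lambda^2$ agrees with the basic function $\big((q_\lambda^2-\int\|\xi\|^2\kappa_0(\xi)\,d\xi)\mathbf 1_{B(0,4)}\big)*\kappa_0$. Also

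$$q_\lambda^{-1}(y)=\sqrt{2/\pi}\int_0^\infty e^{-t^2\lambda^2/2}\,e^{-t^2\|y\|^2/2}\,dt,\qquad\big\|e^{-t^2\|\cdot\|^2/2}\big\|_*\le2+2t^2T.$$

Hence $\|\chi q_\lambda\|_*\le4TM^2\lambda^{-3}$. Take $\lambda=\theta'/(2M)$ and apply Lemma 3.2 to $\chi q_\lambda$. We again obtain Lipschitz error $\theta'$ and variation $(M/\theta')^C$.

Each coordinate of $G_\Gamma$ has been split into at most $Cn^3\log(1/\delta)\le M$ functions, so $\theta'=\theta/M$ proves the lemma. ∎

### 3.3 Proof of Theorem 1.1

It remains to replace an integral of ReLU units by a finite sum.

**Lemma 3.4.** *Let $(\alpha,a,b)\in\{-1,0,1\}\times\mathbb R^d\times\mathbb R$ be random, with $\mathbb E\langle a,v\rangle^2\le2\|v\|^2$ for all $v$. Let $g(u)=\mathbb E\,\alpha\big(\sigma(\langle a,u\rangle+b)-\sigma(b)\big)$. For $N\ge d$ there is $g_N(u)=\frac1N\sum_{j\le N}\alpha_j\sigma(\langle a_j,u\rangle+b_j)$ with $\operatorname{Lip}(g-g_N)\le C(d/N)^{1/4}$.*

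*Proof.* Let $P$ be the law of $(\alpha,a,b)$, and let $P_N$ be the empirical law of $N$ independent samples. Integrating along segments gives

$$\operatorname{Lip}(g-g_N)\le\sup_{u\in\mathbb R^d,\ \|e\|=1}\Big|(P_N-P)\big(\alpha\langle a,e\rangle\mathbf 1_{\{\langle a,u\rangle+b>0\}}\big)\Big|.$$

For $L\ge1$, write $\langle a,e\rangle$ as $\int_0^L(\mathbf 1_{\{\langle a,e\rangle>t\}}-\mathbf 1_{\{\langle a,-e\rangle>t\}})\,dt$ plus a remainder of absolute value $\ell_e(a)=\sigma(|\langle a,e\rangle|-L)$.

The sets $\{\pm\alpha>\frac12,\ \langle a,e\rangle>t,\ \langle a,u\rangle+b>0\}$ are intersections of three half-spaces of $\mathbb R^{d+2}$, so they have VC dimension $\mathcal O(d)$. For such a class, $\mathbb E\sup|P_N-P|\le C\sqrt{d/N}$ by [20, Theorem 8.3.23]. The integral therefore contributes at most $CL\sqrt{d/N}$ in expectation.

The remainder contributes at most $2\sup_eP\ell_e+\sup_e|(P_N-P)\ell_e|$, and $P\ell_e\le2/L$. Symmetrization and contraction [14, Lemma 6.3 and Theorem 4.12] give, with independent random signs $s_j$,

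$$\mathbb E\sup_e|(P_N-P)\ell_e|\le\frac CN\,\mathbb E\Big\|\sum_js_ja_j\Big\|\le C\sqrt{d/N}.$$

Choose $L=(N/d)^{1/4}$ and a sample that does at least as well as the expectation. ∎

*Proof of Theorem 1.1.* Let $\theta=\varepsilon/\sqrt{m+1}$, let $V=(M/\theta)^C$, and fix an output coordinate. For each $\Gamma$, Lemma 3.3 gives an approximation $\tilde g_\Gamma$ to that coordinate of $G_\Gamma$, with a representing measure $\mu_\Gamma$ of total variation at most $V$. By (3.2), the function $u\mapsto\mathbb E\,\tilde g_\Gamma(\Gamma u)$ differs from the corresponding coordinate of $F$ by a $2\theta$-Lipschitz function.

Draw $\Gamma$, and then draw $(e,b)$ from $|\mu_\Gamma|/V$. Let $\alpha$ be the sign of $\mu_\Gamma$ at $(e,b)$, and let $a=\Gamma^{\mathsf T}e$. With the leftover probability, set $(\alpha,a,b)=0$. Then $\mathbb E\langle a,v\rangle^2\le\mathbb E\|\Gamma v\|^2\le2\|v\|^2$. Up to a constant, $\mathbb E\,\tilde g_\Gamma(\Gamma u)$ is $V$ times the function $g$ of Lemma 3.4. So $\lceil Cd(V/\theta)^4\rceil$ units approximate it with Lipschitz error $\theta$.

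Doing this for all coordinates gives $f$ of the form (1.2) with $\operatorname{Lip}(f-F)\le3\varepsilon$. By Lemma 3.1, $f$ has distortion $C\varepsilon$. Since $m\le C\varepsilon^{-2}\log n$, the number of units is at most

$$dM^C\le d\,(n/\varepsilon)^{C\varepsilon^{-4}\log(2/\varepsilon)}.\qquad∎$$

## 4 Deep case (proof of Theorem 1.2)

The network first estimates the $n$ distances $\|u-x_i\|$. It then finds a point at about these distances from the $z_i$. The second stage never sees the dimension $d$, and all its errors are proportional to $\operatorname{dist}(u,X)$.

### 4.1 Two building blocks

The first is the construction of [4], read as a network.

**Lemma 4.1.** *A network of size $\mathcal O(d\log(1/\varepsilon))$ and depth $\mathcal O(\log^2(d/\varepsilon))$ computes a function $\nu$ with $(1-\varepsilon)\|v\|\le\nu(v)\le\|v\|$ on $\mathbb R^d$.*

*Proof.* In the plane, take absolute values of both coordinates. For $j=1,\dots,J$, rotate clockwise by $\pi/2^{j+1}$ and take the absolute value of the second coordinate. The norm is unchanged, and the final angle is at most $\pi/2^{J+1}$. The first coordinate is thus at least $1-2^{-J}$ times the norm. In $\mathbb R^d$, combine coordinates along a balanced binary tree, using $J=l+\lceil\log_2(1/\varepsilon)\rceil$ at the $\mathcal O(d2^{-l})$ nodes of level $l\ge1$. ∎

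The second block does arithmetic on ratios with a relative error.

**Lemma 4.2.** *Let $B\ge2$ and $\theta\in(0,1)$. Let $Q$ be a polynomial of degree at most $3$, with at most $B$ monomials and coefficients bounded by $B$. There is a network of size $(B/\theta)^{\mathcal O(1)}$ and constant depth that computes $a\,Q(b_1/c_1,b_2/c_2,\dots)$ with error at most $\theta a$ whenever $0<a\le c_l$ and $|b_l|\le Bc_l$ for all $l$. It returns $0$ whenever $a=0$.*

*Proof.* Let $B'=(2B)^3$, $J=\lceil12B^4B'/\theta\rceil$ and $s=B'/J$. For $0\le a,b\le B'c$, put

$$S(a,b,c)=s\sum_{j=0}^{J-1}\Big(\sigma\big(J(b-jsc)\big)-\sigma\big(J(b-jsc)-a\big)\Big).$$

Each summand lies in $[0,a]$. It equals $a$ if $b\ge(j+1)sc$, and it equals $0$ if $b\le jsc$. Thus $|S-ab/c|\le sa$ for $c>0$. Splitting $a$ and $b$ into positive and negative parts extends this to $|a|,|b|\le B'c$, with error $s|a|$. Applying this operation at most three times computes $a$ times a monomial with error at most $12B^2sa$. Now sum over the monomials. The last claim holds because $S(0,b,c)=0$. ∎

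### 4.2 Finding a point with prescribed distances

**Lemma 4.3.** *Let $\gamma\in(0,\frac12]$. There is a network of size $n(m/\gamma)^{\mathcal O(1)}$ and depth $(m/\gamma)^{\mathcal O(1)}\log2n$, with inputs $p_1,\dots,p_n\in\mathbb R^m$ and $\rho_1,\dots,\rho_n\ge0$, that has the following property. If some $z^*\in\mathbb R^{m+1}$ satisfies*

$$\big|\|z^*-(p_i,0)\|^2-\rho_i^2\big|\le\gamma\rho_i^2\qquad\forall\,i,$$

*then the output satisfies these inequalities with $16\gamma$ in place of $\gamma$.*

*Proof.* **Step 1: a convex problem.** Write $z^*=(p^*,t^*)$. Using binary trees of minima, compute $r=\min_i\rho_i$ and the point $o\in\mathbb R^m$ with coordinates $o_l=\min_i(p_{i,l}+2\rho_i)$. Since $\|z^*-(p_i,0)\|\le2\rho_i$,

$$0\le o_l-p^*_l\le4r,\qquad|t^*|\le2r,\qquad|p_{i,l}-o_l|\le6\rho_i.\tag{4.1}$$

Assume for now that $r>0$. For $v=(\xi,q)\in\mathbb R^m\times\mathbb R$ and $1\le i\le n$, define the convex functions

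$$g_0(v)=\|\xi\|^2-q,\qquad g_i(v)=\frac{r^2q-2r\langle\xi,p_i-o\rangle+\|p_i-o\|^2}{\rho_i^2}-1,\qquad g_{n+i}=-g_i.$$

For every $t\in\mathbb R$ they satisfy

$$\|(o+r\xi,t)-(p_i,0)\|^2-\rho_i^2=\rho_i^2g_i(v)+t^2+r^2g_0(v).\tag{4.2}$$

Define $v^*$ by $\xi^*=(p^*-o)/r$ and $q^*=\|\xi^*\|^2+(t^*/r)^2$. Then $g_j(v^*)\le\gamma$ for all $j$, and $\|v^*\|\le D:=24m$.

On the ball $\|v\|\le2D$, all gradients $\nabla g_j$ have norm at most $L:=100m$. Each $g_j$, and each of its partial derivatives, is a polynomial of degree at most $3$ with $\mathcal O(m)$ monomials in the ratios $(rv_l)/r$, $r/\rho_i$ and $(p_{i,l}-o_l)/\rho_i$. These ratios are bounded by $2D$. The network stores $rv$ in place of $v$, so Lemma 4.2 applies with any multiplier $a\in[0,r]$.

**Step 2: one iteration.** Suppose $\|v-v^*\|\le D$. Compute numbers $G_j$ with $|G_j-rg_j(v)|\le\gamma r$, and put

$$\beta_j=\gamma^{-1}\sigma(G_j-4\gamma r),\qquad\alpha_j=\min\Big\{r,\sum_{l\le j}\beta_l\Big\}-\min\Big\{r,\sum_{l<j}\beta_l\Big\}.$$

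The partial sums require size $\mathcal O(n)$ and depth $\mathcal O(\log 2n)$ [13]. Let $\lambda=\sum_j\alpha_j/r\in[0,1]$. If $\alpha_j>0$, then $g_j(v)>3\gamma$. If $\lambda<1$, then every $\beta_j<r$, and hence every $g_j(v)<6\gamma$.

Compute each vector $\alpha_j\nabla g_j(v)$ with Euclidean error at most $\gamma\alpha_j/D$, and call the sum of the results $r\Delta$. Then $\|\Delta\|\le2L\lambda$. By convexity,

$$\langle\Delta,v-v^*\rangle\ge\sum_j\frac{\alpha_j}{r}\big(g_j(v)-g_j(v^*)-\gamma\big)\ge\gamma\lambda.$$

With $\eta=\gamma/(4L^2)$, the next iterate $v^+=v-\eta\Delta$ therefore satisfies

$$\|v^+-v^*\|^2\le\|v-v^*\|^2-\eta\gamma\lambda.\tag{4.3}$$

**Step 3: the output.** Start at $v=0$ and perform $K=\lceil LD^3/(\eta\gamma^2)\rceil$ iterations. By (4.3), all iterates stay within $D$ of $v^*$, and at most $D^2/(\eta\gamma)$ of them have $\lambda=1$. At those iterates $g_j\le\gamma+LD$, and at the others $g_j<6\gamma$. The average $\bar v=(\bar\xi,\bar q)$ of the first $K$ iterates thus satisfies $g_j(\bar v)\le7\gamma$ for all $j$.

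Compute a number $A$ with $|A+rg_0(\bar v)|\le\gamma r$. Then $-8\gamma\le A/r\le2D+1$. Let $\phi$ vanish on $(-\infty,0]$ and interpolate $\sqrt s$ linearly at the multiples of $\gamma$ up to $2D+2$. Then $|\phi(s)^2-\sigma(s)|\le\gamma$ for $s\le2D+1$. The number $t=r\phi(A/r)$ is a fixed linear combination of the units $\sigma(A-j\gamma r)$, and $|t^2+r^2g_0(\bar v)|\le9\gamma r^2$. By (4.2), the output $(o+r\bar\xi,t)$ has error at most $16\gamma\rho_i^2$.

If $r=0$, every use of Lemma 4.2 returns $0$. The output is then $(o,0)$, which equals $z^*$ by (4.1). Finally, each of the $K$ iterations has size $n(m/\gamma)^{\mathcal O(1)}$ and depth $\mathcal O(\log2n)$. ∎

### 4.3 Proofs of Theorem 1.2 and Corollary 1.3

*Proof of Theorem 1.2.* Feed the constants $p_i=\Pi x_i$ and the numbers $\rho_i=\nu(u-x_i)$ into the network of Lemma 4.3. By Lemmas 1.7 and 4.1, its hypothesis holds with $\gamma=4\varepsilon$. The output therefore satisfies

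$$\big|\|f(u)-(\Pi x_i,0)\|^2-\|u-x_i\|^2\big|\le C\varepsilon\|u-x_i\|^2\qquad\forall\,i.\tag{4.4}$$

In particular $f(x_i)=(\Pi x_i,0)$, so $f$ has distortion $C\varepsilon$. The size and depth bounds follow from the two lemmas and $m\le C\varepsilon^{-2}\log n$. ∎

*Proof of Corollary 1.3.* Let $X=V_1\cup\dots\cup V_n$. A single point is covered by Lemma 4.1, so assume that $X$ has at least two points. The set $S_X$ lies in at most $n^2$ subspaces of dimension at most $2k+1$. Hence $w(S_X)^2\le C(k+\log2n)$.

Let $P_i$ be the orthogonal projection onto $V_i$, and let $s_i=\nu(u-P_iu)$. Let $\mathcal N_i$ be a finite $\frac12$-net of the unit sphere of $V_i-V_i$. The points $P_iu+s_ie$, with $e\in\mathcal N_i\cup\{0\}$, lie in $X$ and depend piecewise affinely on $u$. Since the $p_i$ are inputs in Lemma 4.3, the preceding proof gives a piecewise affine $f$ that satisfies (4.4) for these moving points. If $u\in X$, one of them is $u$, so $f(u)=(\Pi u,0)$ and (1.3) applies.

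Now let $u\notin X$, and put $E(x)=\|f(u)-(\Pi x,0)\|^2-\|u-x\|^2$. For $v\in V_i-V_i$,

$$E(P_iu+v)=E(P_iu)+\ell_i(v)+\big(\|\Pi v\|^2-\|v\|^2\big),$$

where $\ell_i$ is linear. Taking $v=s_ie$ and using (4.4) and (1.3) gives $|\ell_i(e)|\le C\varepsilon s_i$ on $\mathcal N_i$. Hence $\|\ell_i\|\le C\varepsilon s_i$. For every $x=P_iu+v\in V_i$ we conclude that $|E(x)|\le C\varepsilon(s_i^2+\|v\|^2)\le C\varepsilon\|u-x\|^2$. ∎

## 5 Lower bounds (proof of Theorem 1.4)

**Parts (a) and (d).** Let $\mathcal H$ be any finite set of hyperplanes such that $f$ is affine on each region they cut out. Suppose that a point $x$ satisfies

$$f(u)\ne f(x)\qquad\forall\,u\ne x,\tag{5.1}$$

as every $x\in X$ does. Let $x+W$ be the intersection of the hyperplanes of $\mathcal H$ through $x$, with $W=\mathbb R^d$ if there are none. We claim that $\dim W\le m-1$.

For small $v$ we have $f(x+v)-f(x)=\phi(v)$, where $\phi$ is linear on each of finitely many convex cones that contain $W$ and cover $\mathbb R^d$. So $\phi$ is linear on $W$, and $\phi(v+v')=\phi(v)+\phi(v')$ for all $v\in\mathbb R^d$ and $v'\in W$. By (5.1) and homogeneity, $\phi$ vanishes only at $0$. Hence $\dim W\le m<d$. If $\dim W=m$, then $\phi(W)=\mathbb R^m$. For $v\notin W$ we could then find $v'\in W$ with $\phi(v+v')=0$, a contradiction.

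The claim proves (a). It also shows that each point of $X$ lies on at least $d-m+1$ hyperplanes of $\mathcal H$. For a map of the form (1.2) we can take $|\mathcal H|\le N$. Counting incidences gives (d).

**Part (b).** Near $x\in X$, the pieces containing $x$ coincide with translates of closed convex cones, and these cones cover $\mathbb R^d$. For each such cone $\mathcal C$ there is a linear map $A:\mathbb R^d\to\mathbb R^m$ with $(1-\varepsilon)\|v\|\le\|Av\|\le(1+\varepsilon)\|v\|$ on $\mathcal C$.

Choose a subspace $W\subseteq\ker A$ of dimension $d-m$. The map $A$ is constant on each slice of $\mathcal C$ parallel to $W$. If $v_0$ is the point of least norm in a slice and $v$ is any point of that slice, then

$$\|v-v_0\|^2\le\|v\|^2-\|v_0\|^2\le\Big(1-\frac{(1-\varepsilon)^2}{(1+\varepsilon)^2}\Big)\|v\|^2=\frac{4\varepsilon}{(1+\varepsilon)^2}\|v\|^2.$$

By Fubini's theorem, the part of $\mathcal C$ in the unit ball has volume at most $\omega_m\omega_{d-m}\big(2\sqrt\varepsilon/(1+\varepsilon)\big)^{d-m}$. The product of balls of radii $\sqrt{m/d}$ and $\sqrt{1-m/d}$ fits in the unit ball, so $\omega_m\omega_{d-m}\le(ed/m)^{m/2}\omega_d$. Since the cones cover the unit ball, (b) follows.

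**Part (c).** Fix an architecture with $P$ parameters and $m<d$ outputs, and let $f_\vartheta$ be the map computed with parameters $\vartheta\in\mathbb R^P$. The map $(\vartheta,u)\mapsto f_\vartheta(u)$ is semialgebraic. By the Tarski–Seidenberg theorem, so is the set

$$\mathcal Z=\{(\vartheta,x_1,\dots,x_n):\ \text{every $x_i$ satisfies (5.1) for }f_\vartheta\}.$$

By the claim above, each fiber of $\mathcal Z$ over $\mathbb R^P$ has dimension at most $n(m-1)$. Thus $\mathcal Z$ and its projection to $\mathbb R^{nd}$ have dimension at most $P+n(m-1)$ [8, Chapter 4, §1]. If $P<n(d-m+1)$, the projection is a null set. There are only countably many architectures, which proves (c).

**Part (e).** Near $0$, the units with $b_j\ne0$ are affine. For the others, use $\sigma(t)-\sigma(-t)=t$. It follows that $f(v)-f(-v)=Av$ for small $v$, where $A$ is linear of rank at most $m$.

Let $v\in\ker A$ be small and nonzero, so that $f(v)=f(-v)$. Put $s=|v_i|/\|v\|$. Applying (1.1) to the point $\|v\|e_i\in X$ and to $\pm v$ gives $(1-\varepsilon)^2(1+s)\le(1+\varepsilon)^2(1-s)$, and hence $s\le2\varepsilon$. The orthogonal projection $P$ onto $\ker A$ therefore satisfies $\|Pe_i\|\le2\varepsilon$ for all $i$. Consequently,

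$$d-m\le\operatorname{tr}P=\sum_{i=1}^d\|Pe_i\|^2\le4\varepsilon^2d.\qquad∎$$
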